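# Removing the Number of Classes from the Runtime of Multi-class Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Chen and Yang bounded the time that linear multi-class learners need to reach excess risk $\alpha$ against predictors of norm $B$. Their bound improves with more data, but never falls below $Kd^*B^2/\alpha^2$, where $K$ counts the classes and $d^*$ the non-zero features of a sample. One-pass stochastic gradient descent pays the same product. We remove the factor $K$. Multi-class logistic regression can be learned in time $\tilde O((d^*+B^2)B^2/\alpha^2)$, and multi-class SVM in time $\tilde O((d^*+B^2/\alpha^2)B^2/\alpha^2)$, for any number of classes. For dense data in dimension $d$, fast matrix multiplication lets the same algorithm learn $\sqrt d$ classes almost as quickly as two. An unconditional lower bound, valid for every training set size, shows that the term $d^*B^2/\alpha^2$ is necessary for learners that respect the norm bound.**

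***Keywords*—multi-class learning; inverse dependency; stochastic gradient descent; sketching; lower bounds**

## I. Introduction

When the goal of training is a fixed generalization error, extra data can save time. Shalev-Shwartz and Srebro [1] showed this for the binary SVM solver Pegasos [2], and Zhu et al. [3] treated other regularizers and losses. Chen, Chen and Yang [4] carried the analysis over to multi-class logistic regression (LR), SVM and perceptron. Their main theorem [4, Theorem 3] says that, with $N$ samples and mini-batches of size $r$, excess risk $\alpha$ against a predictor of norm $B$ is reached with confidence $1-\delta$ in time

$$\tilde O\left(\frac{Kd^*r/\delta}{(\alpha/B)^2-\tilde O(1/N)}\right). \tag{1}$$

Write $n=B^2/\alpha^2$. Standard results already improve Eq.1: one pass of averaged stochastic gradient descent (SGD) uses $O(n\log(2/\delta))$ samples and time $O(Kd^*n\log(2/\delta))$ [5], [6]. To our knowledge, this is the best general bound stated for the problem. Its factor $Kd^*$ is the price of scoring every class on every sample.

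Several methods lower the price of an iteration. Sampled softmax [7] accepts a biased gradient. The unbiased method of [8] samples classes, which moves $K$ into the size of the stochastic gradient. Sublinear algorithms are known for binary classification [9]. Babichev et al. [10] remark that these do not readily extend to many classes without a factor $K$. They obtain iterations of cost $O(d+N+K)$ for the hinge loss, but rely on an entrywise $\ell_1$ bound in place of the Euclidean one.

**Contributions** Let $S=B^2$ for LR and $S=B^2/\alpha^2$ for SVM and perceptron.

First, we give a solver with the sample size of one-pass SGD and runtime

$$\tilde O\big(n\,(d^*+\min\{Kd^*,S\})\big).$$

Up to logarithms, this is never worse than SGD, and it stays bounded as $K$ grows. For example, in LR with class vectors of constant norm, the cost per sample drops from $Kd^*$ to $\tilde O(K+d^*)$.

Second, the solver can use fast matrix multiplication. For dense data and any $B$ and $\alpha$, the cost per sample becomes $d^{1+o(1)}$ when $K\le\sqrt d$, and $d^{5/4+o(1)}$ instead of $d^2$ when $K=d$, again up to logarithms.

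Third, we prove an $\Omega(d^*n)$ lower bound for every $N$. Under its hypotheses, the solver is optimal up to logarithms when $d^*\ge S$, and almost optimal for dense data with $K\le\sqrt d$.

The closest technique is that of Carmon et al. [11], who build on [12]. They minimize a maximum of functions by combining CountSketch, estimates kept at several scales, and rejection sampling from a softmax. We borrow all three ideas. In their setting a fixed matrix multiplies a slowly moving vector, and the cost is linear in the number of rows. Here the matrix changes and each vector is a fresh sample. Our main step is to give each class a sketch whose width is proportional to its own squared norm, so that the widths of *all* classes add up to $\tilde O(S)$.

We also use the binary decomposition of Bentley and Saxe [13]. Regrouping SGD steps into matrix products appears in [14]. Our lower bound adapts the hidden-coordinate arguments of [9] and [15].

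## II. Preliminaries

### A. Regularized Learning

The samples $(\mathbf x_i,y_i)_{i=1}^N$ are drawn independently from a distribution $P$ on $\mathbb R^d\times\{1,\dots,K\}$. Each $\mathbf x$ has at most $d^*$ non-zero entries and satisfies $\|\mathbf x\|\le1$. If instead $\|\mathbf x\|\le R$, rescale and replace $B$ by $BR$.

A predictor is a matrix $W\in\mathbb R^{K\times d}$ with rows $\mathbf w_k$ and Frobenius norm $\|W\|$. Its scores are $\mathbf s=W\mathbf x$, and its risk is $L(W)=\mathbb E\,l(W;(\mathbf x,y))$. Given $B\ge1$ and $\alpha,\delta\in(0,1)$, we call $\hat W$ *$\alpha$-accurate* if

$$\|\hat W\|\le B\quad\text{and}\quad L(\hat W)\le\min_{\|U\|\le B}L(U)+\alpha .$$

Taking $B$ to be the norm of the reference predictor gives the guarantee required in [4].

Real arithmetic, elementary functions, index operations and random draws have unit cost. Samples are sorted lists of index–value pairs. Sparse matrices, including the output, are kept in balanced search trees. In our bounds, $\tilde O$ hides factors polylogarithmic in $n$, $d^*$ and $1/\delta$. It hides no dependence on $K$.

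### B. Multi-class Logistic Regression

The loss is

$$l_{LR}=\ln\sum_k e^{s_k}-s_y .$$

It is convex in $W$. Its gradient is the mean of $(\mathbf e_k-\mathbf e_y)\mathbf x^\top$ when $k$ is drawn with probability proportional to $e^{s_k}$.

### C. Multi-class SVM and Perceptron

Both losses have the form

$$l=\max_k\{c_k+s_k\}-s_y . \tag{2}$$

The SVM of Crammer and Singer [16] has $c_k=\mathbf 1[k\ne y]$, and the perceptron has $c_k=0$. We cover the perceptron only for comparison with [4], since $W=0$ already minimizes its loss.

## III. The Main Results

Our solver is a projected SGD in which each step changes two rows: that of the true class and that of one *rival* class. Choosing the rival requires the scores only up to an additive error $\epsilon$, where

$$\epsilon=\tfrac12\ \text{ for LR},\qquad \epsilon=\tfrac\alpha4\ \text{ for SVM and perceptron}.$$

The other parameters are

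$$T=\lceil144\,n\ln(2/\delta)\rceil,\qquad \eta=\frac{B}{\sqrt{2T}},\qquad J=\lceil\log_2T\rceil,$$

and $\tau$, the least odd integer that is at least $8\ln(6T^3/\delta)$. Note that $\eta\le\alpha/14\le\epsilon$ and $B^2/\epsilon^2\le16S$.

For an integer $u\ge1$, let $b(u)$ be the largest power of two dividing $u$. Put $C(0)=\emptyset$ and $C(u)=\{u\}\cup C(u-b(u))$.

After step $u$, the solver collects its last $b(u)$ updates in a matrix $\Delta_u$. It then computes estimates $\hat{\mathbf s}^{u,t}$ of $\Delta_u\mathbf x_t$ for the next $b(u)$ samples. The scores needed at any step are assembled from at most $J$ such estimates.

**Algorithm 1: Sketched Multi-class Solver**

1. Set $W_0=0$ and $\pi_0=1$.
2. For $t=1,\dots,T$:
   - Set $\hat{\mathbf s}=\sum_{u\in C(t-1)}(\pi_{t-1}/\pi_u)\,\hat{\mathbf s}^{u,t}$.
   - Choose a rival $k_t$ by Alg.3 or Alg.4, with $W=W_{t-1}$ and $(\mathbf x,y)=(\mathbf x_t,y_t)$.
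   - Set $G_t=(\mathbf e_{k_t}-\mathbf e_{y_t})\mathbf x_t^\top$ and $\rho_t=B/\max\{B,\|W_{t-1}-\eta G_t\|\}$.
   - Set $W_t=\rho_t(W_{t-1}-\eta G_t)$ and $\pi_t=\rho_t\pi_{t-1}$.
   - If $t<T$, set $\Delta_t=W_t-(\pi_t/\pi_{t-b(t)})W_{t-b(t)}$ and run Alg.2 with $u=t$.
3. Output $\hat W=\frac1T\sum_{t=0}^{T-1}W_t$.

A CountSketch [17] of width $m$ is a random matrix $\Phi\in\mathbb R^{m\times d}$ with independent columns. Each column is a uniformly chosen standard basis vector times an independent uniform sign.

**Algorithm 2: Score Estimates for $\Delta_u$**

1. Ignore the rows $\mathbf a$ of $\Delta_u$ with $\|\mathbf a\|\le\epsilon/J$. Their estimates are $0$ and are not stored.
2. Give every other row $\mathbf a$ the *width* $\min\{d,m'\}$, where $m'$ is the least power of two with $m'\ge8J^2\|\mathbf a\|^2/\epsilon^2$.
3. For each width $m$ that occurs:
   - Draw fresh independent sketches $\Phi_1,\dots,\Phi_\tau$ of width $m$. If $m=d$, use identity matrices.
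   - For each class $k$ whose row $\mathbf a$ has width $m$, and each $u<t\le\min\{T,u+b(u)\}$, store
   $$\hat s^{u,t}_k=\operatorname{median}_{i\le\tau}\langle\Phi_i\mathbf a,\Phi_i\mathbf x_t\rangle .$$

### A. Applications

The loss enters only through $\epsilon$ and the choice of the rival. Let $H$ be the set of classes for which $\hat{\mathbf s}$ has a stored entry. All other entries are zero.

**Algorithm 3: Rival for Logistic Regression**

1. Repeat at most $\tau$ times:
   - Draw $k$ with probability proportional to $e^{\hat s_k}$.
   - Compute $s_k=\mathbf w_k^\top\mathbf x$ exactly.
   - With probability $\min\{1,e^{s_k-\hat s_k-\epsilon}\}$, return $k$.
2. If all trials fail, return $y$.

The classes outside $H$ have total weight $K-|H|$. A uniform one among them is found by drawing its rank and scanning the sorted list $H$. So a draw costs $\tilde O(1+|H|)$.

**Algorithm 4: Rival for SVM and Perceptron**

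1. Return a class $k$ maximizing $c_k+\hat s_k$.

All classes outside $H\cup\{y\}$ tie, so only the first of them needs to be examined. The cost is again $\tilde O(1+|H|)$.

## IV. Analysis

We first bound the size and the error of the estimates. We then prove convergence, and finally the main theorem on the runtime.

### A. Boundedness & Accuracy

**Lemma 1.** *In every run of Alg.1 the following hold, where $b=b(u)$.*

*(a) $W_{t-1}=\sum_{u\in C(t-1)}(\pi_{t-1}/\pi_u)\Delta_u$. The sum has at most $J$ terms, its coefficients lie in $(0,1]$, and each $u$ in it satisfies $u<t\le u+b(u)$.*

*(b) $\Delta_u$ has at most $2b$ non-zero rows and at most $2bd^*$ non-zero entries.*

*(c) If $q$ rows of $\Delta_u$ have width $m$, then*

$$qm\le1024J^2S\qquad\text{and}\qquad q\sqrt m\le8Jb . \tag{3}$$

*Proof:* Let $V_t=W_t/\pi_t$. Then $V_t=V_{t-1}-\eta G_t/\pi_{t-1}$, and so

$$\Delta_u=\pi_u(V_u-V_{u-b})=-\eta\sum_{i=u-b+1}^{u}\frac{\pi_u}{\pi_{i-1}}G_i . \tag{4}$$

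The first equality makes the sum in (a) telescope. The sequence $\pi_t$ is positive and non-increasing, which bounds the coefficients. The elements of $C(t-1)$ arise from $t-1<2^J$ by clearing its lowest non-zero bits one at a time. Hence there are at most $J$ of them, and each satisfies $0\le t-1-u<b(u)$.

Part (b) follows from Eq.4.

For (c), a row $\mathbf a$ of width $m$ satisfies $m\le16J^2\|\mathbf a\|^2/\epsilon^2$. The definition of $\Delta_u$ gives $\|\Delta_u\|\le2B$. Summing over the $q$ rows yields $qm\le64J^2B^2/\epsilon^2\le1024J^2S$. By Eq.4, the norms of the rows of $\Delta_u$ add up to at most $2\eta b$. Therefore $q\sqrt m\le(4J/\epsilon)\,2\eta b\le8Jb$. ■

The next lemma is the standard CountSketch estimate.

**Lemma 2.** *For fixed $\Delta_u$, $\mathbf x_t$ and $k$,*

$$\Pr\big[\,|\hat s_k^{u,t}-(\Delta_u\mathbf x_t)_k|>\epsilon/J\,\big]\le e^{-\tau/8}.$$

*The probability is zero if row $k$ is ignored or has width $d$.*

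*Proof:* An ignored row is covered by the Cauchy–Schwarz inequality, and a row of width $d$ is computed exactly. Otherwise, let $\mathbf a$ be the row, write $\mathbf x=\mathbf x_t$, and let $\phi_j$ be the columns of one sketch $\Phi$. Then

$$\langle\Phi\mathbf a,\Phi\mathbf x\rangle-\langle\mathbf a,\mathbf x\rangle=\sum_{i<j}(a_ix_j+a_jx_i)\langle\phi_i,\phi_j\rangle .$$

The variables $\langle\phi_i,\phi_j\rangle$ are uncorrelated, with mean $0$ and variance $1/m$. So the mean squared error is at most $2\|\mathbf a\|^2/m\le\epsilon^2/(4J^2)$.

By Chebyshev's inequality, one sketch errs by more than $\epsilon/J$ with probability at most $1/4$. The median does so only if at least half of the sketches do. By Hoeffding's inequality, this has probability at most $e^{-\tau/8}$. ■

### B. Convergence

**Lemma 3.** *Suppose that $\|\hat{\mathbf s}-W\mathbf x\|_\infty\le\epsilon$. Then each trial of Alg.3 succeeds with probability at least $1/e$. Let $k$ be returned by Alg.4, or by Alg.3 with no limit on the trials, and put $G=(\mathbf e_k-\mathbf e_y)\mathbf x^\top$. For every $U$,*

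$$\mathbb E\langle G,W-U\rangle\ge l(W;(\mathbf x,y))-l(U;(\mathbf x,y))-\alpha/2 .$$

*Proof:* For LR, $e^{s_k-\hat s_k-\epsilon}$ lies in $[1/e,1]$. A trial therefore succeeds with probability at least $1/e$, and it returns $k$ with probability proportional to $e^{\hat s_k}e^{s_k-\hat s_k}=e^{s_k}$. So $\mathbb EG$ is the gradient, and convexity gives the inequality.

For the losses in Eq.2, the chosen $k$ maximizes $c_k+s_k$ up to an error $2\epsilon=\alpha/2$. Hence $l(W;(\mathbf x,y))\le c_k+\langle G,W\rangle+\alpha/2$. Also $l(U;(\mathbf x,y))\ge c_k+\langle G,U\rangle$. Subtracting proves the claim. ■

**Theorem 1.** *If $N\ge T$, the output of Alg.1 is $\alpha$-accurate with probability at least $1-\delta$.*

*Proof:* Define an *ideal run* that uses the same samples and random choices, with two changes. Any estimate $\hat s_k^{u,t}$ that errs by more than $\epsilon/J$ is replaced by its exact value, and Alg.3 has no limit on its trials. By Lemma 1(a), the hypothesis of Lemma 3 holds at every step of the ideal run.

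The actual and ideal runs agree unless, in the ideal run, an estimate is replaced or a call to Alg.3 fails $\tau$ times. The sketches drawn at step $u$ are independent of $\Delta_u$ and of all samples, and at most $2T^3$ estimates are stored. By Lemmas 2 and 3, the runs differ with probability at most

$$2T^3e^{-\tau/8}+T(1-1/e)^\tau\le3T^3e^{-\tau/8}\le\delta/2 .$$

We analyze the ideal run by the usual online-to-batch argument [5], [18]. Let $U$ minimize $L$ over the ball of radius $B$, and let $Z_t=\langle G_t,W_{t-1}-U\rangle$. Projection onto the ball does not increase the distance to $U$, and $\|G_t\|^2\le2$. Hence

$$\|W_t-U\|^2\le\|W_{t-1}-U\|^2-2\eta Z_t+2\eta^2 .$$

Summing over $t$ gives

$$\sum_{t=1}^TZ_t\le\frac{B^2}{2\eta}+\eta T=B\sqrt{2T}. \tag{5}$$

Let $\mathcal F_t$ be generated by the first $t$ samples and by the sketches and random choices of the first $t$ steps. Alg.2 reads samples ahead of time. However, $\hat{\mathbf s}^{u,t}$, including any replacement, depends only on $\Delta_u$, the sketches of step $u$, and $\mathbf x_t$. It is not used before step $t$. Thus $W_t$ and $Z_t$ are $\mathcal F_t$-measurable, while $(\mathbf x_t,y_t)$ is independent of $\mathcal F_{t-1}$. Lemma 3 now gives

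$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\ge L(W_{t-1})-L(U)-\alpha/2 . \tag{6}$$

Since $|Z_t|\le2\sqrt2B$, the Azuma–Hoeffding inequality shows that, with probability at least $1-\delta/2$,

$$\sum_{t=1}^T\big(\mathbb E[Z_t\mid\mathcal F_{t-1}]-Z_t\big)\le4B\sqrt{T\ln(2/\delta)} .$$

Combining this with Eq.5, Eq.6 and the convexity of $L$,

$$L(\hat W)-L(U)\le\frac\alpha2+6B\sqrt{\frac{\ln(2/\delta)}T}\le\alpha .$$

Finally, $\|\hat W\|\le B$ because every iterate lies in the ball. ■

### C. Time Dependency

Parts (ii) and (iii) of the main theorem use the following results from recent preprints. Part (i) does not use them.

**Lemma 4** ([19], [20]). *For each fixed $\nu>0$, over the reals:*

*(a) two $z\times z$ matrices can be multiplied with $O(z^{9/4+\nu})$ operations;*

*(b) a $z\times z^2$ matrix and a $z^2\times z^2$ matrix can be multiplied with $O(z^{4+\nu})$ operations.*

Part (a) is the bound $\omega\le9/4$ of [19]. Part (b) is the identity $\omega(1,\frac12,1)=2$ of [20, Corollary 1.2]. We use the classical facts that these exponents are unchanged by field extension and by permuting the three dimensions.

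**Theorem 2 (Main theorem).** *Let $l$ be the multi-class LR, SVM or perceptron loss, and let $N\ge\lceil144(B/\alpha)^2\ln(2/\delta)\rceil$. With probability at least $1-\delta$, Alg.1 returns an $\alpha$-accurate predictor. It can be implemented so that every run takes time*

$$\hat T=\tilde O\Big(\Gamma\cdot\frac{B^2}{\alpha^2}\Big),$$

*where $\Gamma$ is any one of*

*(i) $\Gamma=d^*+\min\{Kd^*,S\}$,*

*(ii) $\Gamma=d^*+(K+d)^{3/4}\Lambda^{1/4+\nu}$,*

*(iii) $\Gamma=d^{\nu}\big(d+\sqrt{K\Lambda}\big)$.*

*Here $S=B^2$ for LR and $S=B^2/\alpha^2$ otherwise, $\Lambda=\min\{Kd,S\}$, and $\nu>0$ is any fixed constant.*

*Proof:* Accuracy is Theorem 1. For each $j<J$, at most $T/2^j$ indices $u<T$ have $b(u)=2^j$, so

$$\sum_{u<T}b(u)\le JT . \tag{7}$$

*Bookkeeping.* As in Pegasos [2], we store the scalar $\pi_t$, the sparse matrix $V_t=W_t/\pi_t$ and the number $\|V_t\|^2$. An update, a projection and one exact score then cost $\tilde O(d^*)$ each. By Eq.4, $\Delta_u$ and its row norms are formed in time $\tilde O(b(u)d^*)$. The output equals

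$$\hat W=-\frac\eta T\sum_{i=1}^{T-1}\frac{\pi_i+\dots+\pi_{T-1}}{\pi_{i-1}}\,G_i ,$$

and suffix sums produce it in time $\tilde O(Td^*)$.

A stored estimate $\hat s^{u,t}_k$ is used only at step $t$. So assembling the vectors $\hat{\mathbf s}$ and choosing the rivals costs $\tilde O(Td^*)$, plus $\tilde O(1)$ per stored estimate. We charge the latter to Alg.2. By Eq.7, it remains to show that a call to Alg.2 costs $\tilde O(b\Gamma)$, where $b=b(u)$.

*Sketching.* By Eq.3, only $\tilde O(1)$ widths occur. We generate a column of a sketch only when it is first needed. By Lemma 1(b), sketching all rows and all $b$ samples then costs $\tilde O(bd^*)$.

We are left with $\tilde O(1)$ products of a $q\times m$ matrix with an $m\times b$ matrix, where $q$ is the number of rows of width $m$. Here $q\le K$ and $m\le d$, so Eq.3 gives $qm=\tilde O(\Lambda)$. We compute such a product in one of three ways.

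*(i)* A sketched sample has at most $\min\{d^*,m\}$ non-zero entries. Direct multiplication therefore costs

$$\tilde O(bq\min\{d^*,m\})=\tilde O(b\min\{Kd^*,S\}).$$

*(ii)* Let $z=\min\{q,m\}$. Lemma 1(b) gives $z\le2b$. After padding with zeros, the product splits into $O(qmb/z^3)$ products of $z\times z$ matrices. By Lemma 4(a), the cost is

$$O\big(b\max\{q,m\}\,z^{1/4+\nu}\big)\le O\big(b\max\{q,m\}^{3/4}(qm)^{1/4+\nu}\big)=\tilde O\big(b(K+d)^{3/4}\Lambda^{1/4+\nu}\big).$$

*(iii)* Let $z=\min\{q,\lceil\sqrt m\rceil\}$. Then $z^2\le4m$, and the second inequality of Eq.3 gives $z^2\le2q\sqrt m\le16Jb$. So the product splits into

$$\lceil q/z\rceil\,\lceil m/z^2\rceil\,\lceil b/z^2\rceil=O(Jqmb/z^5)$$

products of the shape in Lemma 4(b). The cost is $\tilde O(bd^\nu qm/z)$. Finally, $qm/z\le\max\{m,q\sqrt m\}$, where $m\le d$ and $q\sqrt m=\sqrt{q\cdot qm}=\tilde O(\sqrt{K\Lambda})$. ■

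Eq.1 is finite only when $N=\tilde\Omega(n)$, and it diverges as $N$ decreases to that threshold. Theorem 2 needs the same amount of data up to logarithms, and attains its full speed as soon as $N\ge T$.

## V. Optimality

We now show that no amount of data removes the term $d^*n$. Put $p_0=B^2/\alpha$ for LR and $p_0=B^2$ for SVM.

**Theorem 3.** *Let $l$ be the LR or SVM loss. Suppose that $B\ge42$, $\alpha\le10^{-5}$, $K\ge2$, $d^*\ge2$ and $d\ge\max\{d^*,3p_0\}$, and let $N$ be arbitrary. Consider an algorithm that reads at most $Q$ feature values and, for every $P$ allowed in Section II, returns an $\alpha$-accurate predictor with probability at least $2/3$. Then $Q\ge c\,d^*B^2/\alpha^2$, where $c>0$ is an absolute constant.*

*Proof:* Let $D=d^*-1$ and $p_1=n/192^2$, so that $p_1\ge2p_0$. Define integers $M$ and $A$ as follows.

- Case 1: if $D\le p_1$, let $M=D$ and $A=\lceil p_0/D\rceil$.
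- Case 2: if $D>p_1$, let $M=\lfloor p_1\rfloor$ and $A=1$.

In both cases $p=AM$ lies in $[p_0,p_1]$, and $AD+1\le d$. Put

$$\gamma=\frac B{2\sqrt p},\qquad\beta=\frac{48\alpha}\gamma,\qquad\text{so that}\quad\beta^2=\frac p{4p_1}\le\frac14 .$$

We have $\gamma\le1/2$ for both losses and $\gamma^2\le\alpha/4$ for LR. In Case 2, $\beta^2\ge1/8$.

*The distribution.* Take one coordinate, numbered $0$, and $A$ disjoint groups of $D$ further coordinates. In each group fix $M$ disjoint blocks of size $g=\lfloor D/M\rfloor$, so that $Mg\ge D/2$.

Each of the $p$ blocks independently receives a uniform sign $\sigma_i$ and an independent location $h_i$. The location is "none" with probability $1/2$, and otherwise a uniform coordinate of the block. Let $\theta=\sum_{h_i\ne\text{none}}\sigma_i\mathbf e_{h_i}$. Given $(h,\sigma)$, a sample is generated in three steps.

1. Independently draw a uniform $y\in\{1,2\}$, a uniform group, and $\zeta$. For LR, $\zeta$ is a uniform sign, and for SVM, $\zeta=1$. Write $\chi=3-2y$.
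2. Set $x_0=\zeta/2$, set each coordinate of the group to $\zeta/(4D)$, and set the rest to zero.
3. Let $I$ be "none" with probability $1/2$, and otherwise a uniform block of the group. If $I$ is a block, draw a sign $\xi$ with mean $\beta\sigma_I$. If also $h_I\ne$ none, overwrite $x_{h_I}$ with the *spike* $\chi\xi/4$.

Then $\mathbf x$ has $d^*$ non-zero entries, $\|\mathbf x\|\le1$ and $|\theta^\top\mathbf x|\le1/2$. Moreover $\mathbb E[\chi\mathbf x]=\beta\theta/(8p)$, and for LR, $\mathbb E\mathbf x=0$.

*An accurate output correlates with $\theta$.* For any $W$, put $\mathbf v=\mathbf w_1-\mathbf w_2$. For SVM, $l\ge1-\chi\mathbf v^\top\mathbf x$. For LR, Jensen's inequality gives $l\ge\ln K+\bar s-s_y$, where $\bar s$ is the average score. In that case $\mathbb E\bar s=0$ and $\mathbb Es_y=\frac12\mathbb E[\chi\mathbf v^\top\mathbf x]$. For both losses, therefore,

$$L(0)-L(W)\le\frac\beta{8p}\,|\mathbf v^\top\theta| . \tag{8}$$

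Let $U$ have first row $\gamma(\mathbf e_0+\theta)$, second row $\gamma(\mathbf e_0-\theta)$, and all other rows zero. Then $\|U\|^2\le2\gamma^2(p+1)\le B^2$. Suppose that $\|\theta\|^2\ge p/2$, which has probability at least $1/2$.

- For SVM, the first two scores of $U$ lie in $[0,\gamma]$. Its loss is then $1-2\gamma\chi\theta^\top\mathbf x$, so $L(0)-L(U)\ge\gamma\beta/8=6\alpha$.
- For LR, all scores of $U$ lie in $[-\gamma,\gamma]$. Hoeffding's lemma gives $l\le\ln K+\bar s+\gamma^2/2-s_y$, so $L(0)-L(U)\ge\gamma\beta/16-\gamma^2/2\ge2\alpha$.

Hence the output satisfies $\|\hat W\|\le B$ and $L(0)-L(\hat W)\ge\alpha$ with probability at least $1/3$. We may assume that $\|\hat W\|\le B$ always, by replacing any other output with $0$. By Eq.8, the vector $\mathbf v$ of the output satisfies $|\mathbf v^\top\theta|\ge8p\alpha/\beta=B\sqrt p/12$ with probability at least $1/3$. Thus

$$\mathbb E(\mathbf v^\top\theta)^2\ge B^2p/432 . \tag{9}$$

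*What the algorithm learns.* Reveal for free the label, group and $\zeta$ of every sample. This determines all index lists. Also reveal whether each value that is read is a spike, and call such a read a *hit*. Assume that no value is read twice. The *transcript* consists of this information, the values read and the algorithm's coins.

Given $h$, the likelihood of a transcript depends on $\sigma$ only through a factor $(1+\beta\sigma_i\xi)/2$ for each hit in block $i$. So the signs are independent given $h$ and the transcript. Let $\mu_i$ be their conditional means. By the Cauchy–Schwarz inequality and $\|\mathbf v\|^2\le2B^2$,

$$\mathbb E(\mathbf v^\top\theta)^2\le2B^2\Big(1+\mathbb E\sum_i\mu_i^2\Big).$$

Together with Eq.9 and $p\ge42^2$, this gives

$$\mathbb E\sum_i\mu_i^2\ge\frac p{864}-1\ge\frac p{1728}. \tag{10}$$

As the reads proceed, $\mu_i$ is a martingale that starts at $0$. It changes only at a hit in block $i$, where it moves from $\mu$ to $(\mu+\beta\xi)/(1+\beta\xi\mu)$. This change has size at most $\beta/(1-\beta)\le2\beta$. Consequently

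$$\mathbb E\sum_i\mu_i^2\le\min\big\{4\beta^2\,\mathbb E[\#\text{hits}],\ \mathbb E[\#\text{blocks hit}]\big\}. \tag{11}$$

*Hits are rare.* Suppose that the next read is coordinate $j$, in block $i$, of some sample. Condition on $(h,\sigma)$, the transcript and all other samples. A hit requires that $h_i=j$, that $I=i$, and that this sample has had no hit so far. Earlier misses in the sample exclude some values of $I$, but never "none". So the conditional probability of a hit is at most

$$\mathbf 1[h_i=j]\,\frac{1/(2M)}{1/2}=\frac{\mathbf 1[h_i=j]}M . \tag{12}$$

In Case 1, it follows that $\mathbb E[\#\text{hits}]\le Q/D$.

In Case 2, consider a transcript with no hit in block $i$. Changing $h_i$ from $j$ to "none", with all other random variables fixed, leaves this transcript unchanged. The transcript is therefore at least as likely under "none" as under $j$. The prior odds of $j$ against "none" are $1/g$, so the posterior probability of $h_i=j$ is at most $1/g$. By Eq.12, each read is the first hit of its block with probability at most $1/(Mg)\le2/D$. Hence $\mathbb E[\#\text{blocks hit}]\le2Q/D\le16\beta^2Q/D$.

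In both cases, Eq.10 and Eq.11 yield

$$\frac p{1728}\le\frac{16\beta^2Q}D=\frac{4pQ}{p_1D}.$$

Thus $Q\ge p_1D/6912=\Omega(d^*n)$. ■

Combining Theorem 3 with parts (i) and (iii) of Theorem 2 gives the following.

**Corollary 1.** *Assume the hypotheses of Theorem 3, and let $\delta=1/3$. For every $N\ge T$, the optimal worst-case time to find an $\alpha$-accurate predictor is*

- *$\tilde\Theta(d^*B^2/\alpha^2)$ if $d^*\ge S$, for every $K\ge2$;*
- *between $\Omega(dB^2/\alpha^2)$ and $\tilde O(d^{1+\nu}B^2/\alpha^2)$, for every fixed $\nu>0$, if $d^*=d$ and $K\le\sqrt d$.*

## VI. Conclusion

A bound on the Frobenius norm limits the number of samples that a multi-class learner needs. We have shown that it also limits the work per sample, from $Kd^*$ to $\tilde O(d^*+S)$. In the two regimes of Corollary 1, the multi-class problem has essentially the same time complexity as the binary one.

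## VII. Discussion & Future Work

The experiments in [4] show training times that stop falling once the data set is large, and the authors left this unexplained. Corollary 1 gives a worst-case counterpart. In its two regimes, data beyond $T$ samples can save at most a polylogarithmic factor and a factor $\tilde O(d^\nu)$, respectively. It makes no claim about particular data sets.

Three limitations remain. First, for sparse data with large $d$ and $S\ge Kd^*$, Theorem 2 need not improve on one-pass SGD, and we do not know the optimal runtime there. Second, Theorem 3 concerns outputs of norm at most $B$, so it does not rule out faster learners with much larger outputs. Third, our results are asymptotic and we report no experiments. The logarithmic factors are substantial, and parts (ii) and (iii) inherit the constants of fast matrix multiplication.
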